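# The Smallest Efficiency Loss of Bias-adjusted Neighbor Estimators for the Partial Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imbens and Porter (2005) estimate the partial linear model by predicting each unit from a fixed number $m$ of selected neighbors, with weights that reproduce polynomials of degree $P$ in the $K$ nonparametric covariates. Fixing $m$ costs efficiency. We study the smallest cost over all rules that form one residual per unit and choose neighbors and weights from those covariates. We assume homoskedastic errors, smooth regression functions with $P+1>K/4$, and a design density bounded above and away from zero on a cube. In large samples the smallest proportional excess over the semiparametric variance bound is at least $2/(m+1)^2$. For fixed $P$ and $K$ it is $(2+o(1))/m^2$ as $m\to\infty$, whereas classical optimal differencing loses $1/(2m)$. As $K\to\infty$ the constant 2 remains sharp even with the minimal number of neighbors, $m=\binom{K+P}{K}$. In that case interpolation determines the weights, and the bound is reached through the selection of neighbors alone.

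JEL Classification: C13, C14.

Keywords: *Partial Linear Model, Matching, Differencing, Efficiency Bounds, Polynomial Interpolation*

## 1 Introduction

Estimators that use a fixed number of neighbors avoid the choice of a bandwidth, but noise from the neighbors remains in their limit distribution. Consider the model of Robinson (1988),

$$Y_i=X_i'\beta+g(Z_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i|X_i,Z_i]=0,$$

with $Z_i\in\mathbb R^K$ and $i=1,\ldots,N$. A neighbor estimator subtracts from $Y_i$ and $X_i$ a weighted average over $m$ other units, and regresses the first residual on the second. If row $i$ of the $N\times N$ matrix $D$ contains the coefficients of the $i$th residual, the estimator is

$$\hat\beta=(\mathbf X'D'D\mathbf X)^{-1}\mathbf X'D'D\mathbf Y. \tag{1.1}$$

With homoskedastic errors the efficiency bound is $\sigma^2\Phi^{-1}$, where $\Phi=\mathbb E[\mathbb V(X|Z)]$ (Chamberlain, 1992). We call the proportional excess of the variance over this bound the efficiency loss.

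Earlier work has chosen $D$ with one of two aims. The first is a small variance. For scalar $Z$, Yatchew (1997) sorts the data and applies the optimal difference sequence of Hall, Kay and Titterington (1990) to each run of $m+1$ consecutive units. The loss is $1/(2m)$. Munk, Bissantz, Wagner and Freitag (2005) show, for variance estimation, that bias limits the use of such differences in higher dimensions.

The second aim is a small bias. Imbens and Porter (2005) fit a polynomial of degree $P$ through $M(P,K)=\binom{K+P}{K}$ neighbors. They keep the weights bounded by selecting the neighbors, which need not be the nearest ones. Holzmann and Meister (2026) obtain root-$N$ rates for related matching estimators with a larger fixed number of nearest neighbors. Neither paper minimizes the variance, and the loss can be substantial. In the first simulation design of Imbens and Porter, with $N=800$, their estimator has a root mean squared error of 0.0183, against 0.0098 for the correctly specified regression.

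In this paper we ask how much efficiency can be gained from the freedom to select neighbors. We show that every rule based on $Z_1,\ldots,Z_N$ has a loss of at least $2/(m+1)^2$ in a normal model. Under the regularity conditions of Section 4, we then construct bias-adjusted rules with loss $(2+o(1))/m^2$. This holds as $m\to\infty$ for fixed $P$ and $K$. It also holds as $K\to\infty$ with $m=M(P,K)$, where our estimator differs from that of Imbens and Porter only in which neighbors it uses. Throughout, the limit in $N$ is taken first, and the rules involve no sample-size dependent parameter.

Counting one residual per unit is essential. If the number of residuals is unrestricted, pairwise differences can already be efficient (see Tong, Ma and Wang, 2013, for variance estimation).

## 2 The Scalar Covariate Case

We begin with scalar $Z$, where bias is a minor concern, and show how the value $1/(2m)$ can be improved. Suppose that $X$ is scalar, and that $X$, $Z$ and $\varepsilon$ are independent. For a well-behaved $D$, the variance of (1.1) relative to the bound is approximately $1+\ell(D)$, where

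$$\ell(D)=\frac{N\operatorname{tr}(A^2)}{(\operatorname{tr}A)^2}-1,\qquad A=D'D. \tag{2.1}$$

Cut the sorted sample into groups of $n$ units and take deviations from group means. Then $A$ is proportional to a projection and $\ell(D)=1/(n-1)$. This is the degrees of freedom correction of Cattaneo, Jansson and Newey (2018). Written this way, each residual uses $n-1$ neighbors. But $\hat\beta$ depends on $D$ only through $D'D$, so we may look for a sparser square root.

Take a group of $2ab$ units, with $a,b\ge2$, and put two units in each cell of an array with $b$ rows and $a$ columns. Record their values as the real and imaginary parts of a complex number $x_{ij}$. Let $\zeta=e^{2\pi\sqrt{-1}/3}$ and define

$$y_{ij}=\bar x_{i\cdot}+\zeta x_{ij}+\zeta^2\bar x_{\cdot j}.$$

This map multiplies the grand mean by $1+\zeta+\zeta^2=0$. It multiplies row effects by $-\zeta^2$, column effects by $-1$, and interactions by $\zeta$. These three factors have modulus one, so

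$$\sum_{i,j}|y_{ij}|^2=\sum_{i,j}|x_{ij}-\bar x|^2 .$$

The real part of $y_{ij}$ involves one unit from each cell in row $i$ and both units from each cell in column $j$. The same is true of the imaginary part. The second unit of cell $(i,j)$ has coefficient $-c$ in the real part, and the first has coefficient $c$ in the imaginary part, where $c=(\sqrt3/2)(1-1/b)$. Dividing by these coefficients gives one residual per unit, with

$$m=a+2b-2,\qquad \ell(D)=\frac1{ab-1}.$$

With 13 neighbors ($a=7$, $b=4$) the loss is $1/27$, already below $1/(2m)$. With 30 neighbors ($a=16$, $b=8$) it is $1/127$ rather than $1/60$. For $a=2b$ it is asymptotic to $8/m^2$.

Two tasks remain. The first is to find the best constant, which turns out to be 2. The second is to reproduce polynomials in $K$ variables. Reserving $M(P,K)$ neighbors for this purpose would leave none for variance reduction when $m=M(P,K)$. We show that a fraction of order $1/K$ is enough, because each selected neighbor has $K$ coordinates that can be chosen in addition to its weight.

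## 3 Neighbor Residuals with Low Order Bias and Minimal Loss

### 3.1 Definitions

Let $h_P(z)$ be the vector of the $M=M(P,K)$ monomials of degree at most $P$ in $z\in\mathbb R^K$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Consider $t$ units with covariates $z_1,\ldots,z_t$. An *$(m,P)$-residual matrix* is a real $t\times t$ matrix $D$ with unit diagonal and at most $m$ nonzero off-diagonal entries in each row, such that

$$\sum_{j=1}^t D_{ij}h_P(z_j)=0,\qquad i=1,\ldots,t. \tag{3.1}$$

The weight of neighbor $j$ in the prediction for unit $i$ is $-D_{ij}$. The loss $\ell(D)$ is defined by (2.1), with $t$ in place of $N$.

If the covariates are sampled from a density, then almost surely any $M$ of the vectors $h_P(z_j)$ are linearly independent. Hence (3.1) requires $m\ge M$. For $m=M$ it forces the weights to be the interpolation weights used by Imbens and Porter.

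For $P=0$, condition (3.1) says that the rows sum to zero, and it does not involve the covariates. We call an $(m,0)$-residual matrix, of any size, a *template* with $m$ neighbors. Let $\ell^*(m)$ be the infimum of the loss over such templates. Every $(m,P)$-residual matrix is a template.

### 3.2 Bounds on the Loss

**Theorem 3.1** (LOWER BOUND)
*For every $m\ge1$,*

$$\ell^*(m)\ \ge\ \frac{1}{2\lfloor (m+1)^2/4\rfloor}\ \ge\ \frac{2}{(m+1)^2}.$$

*A template with $m$ neighbors and nonnegative weights has loss at least $1/(2m)$.*

**Proof:** See Appendix.

The classical value $1/(2m)$ therefore cannot be improved for $m\le2$, and any improvement requires negative weights. The next result shows that the first bound has the right constant.

**Theorem 3.2** (SPARSE SQUARE ROOT)
*Let $a,b\ge2$ be integers and $n=a^2b^2(2b-1)$. There is a template $D$ of size $128n$, with fewer than $(a+2)^2+(b+2)^3$ neighbors, such that $D'D$ is proportional to $I_{128}\otimes(I_n-\mathbf 1\mathbf 1'/n)$. Consequently*

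$$\ell^*(m)=\frac{2+O(m^{-1/3})}{m^2}.$$

**Proof:** See Appendix.

Thus the within-group sum of squares for groups of about $m^2/2$ units can be computed exactly from residuals with $m$ neighbors each. The lower bound suggests the construction. Each pair of units in a group must appear with opposite signs in some residual, and a residual contains at most $(m+1)^2/4$ such pairs. We spend nearly all the neighbors on a difference between two averages that covers these pairs with almost no repetition. The remaining $O(m^{2/3})$ neighbors correct the products that arise within each average.

### 3.3 Feasibility and Bias Reduction

For $P\ge1$, let $r$ be the smallest number of points at which the vectors $h_P$ and $\partial h_P/\partial z_k$, $k=1,\ldots,K$, together span $\mathbb R^M$. The theorem of Alexander and Hirschowitz (1995), as stated in Brambilla and Ottaviani (2008, Theorem 1.1), gives

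$$r=\lceil M/(K+1)\rceil,$$

with the following exceptions. If $P=2$, then $r=K+1$. If $(P,K)$ is $(3,4)$, $(4,2)$, $(4,3)$ or $(4,4)$, then $r$ exceeds the displayed value by one. The theorem concerns general complex points. Spanning is the nonvanishing of some minor, which is a real polynomial, so it also holds for almost all real $r$-tuples.

Define $s=2r$ for $P\ge1$, and $s=0$ for $P=0$. This is the number of neighbors that we reserve for bias adjustment. The values of $r$ imply

$$s\le \frac{4M}{K+1}+4\quad\text{for all }K,\qquad s\le\frac{2M}{3}+4\quad\text{for }K\ge2. \tag{3.2}$$

Fix a template $D_0$ of size $n$ with $u$ neighbors, an integer $m\ge\max\{M,u+s\}$, and a tolerance $\eta\in(0,1)$. Put $a_j=\operatorname{tr}((D_0'D_0)^j)/n$ for $j=1,2$, and $\Lambda=\|D_0\|+2+2\sqrt M$. Call a set of $t\ge1$ units *admissible* if it has an $(m,P)$-residual matrix $D$ such that, with $A=D'D$,

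$$\|D\|\le\Lambda,\qquad \operatorname{tr}A\ge(1-\eta)a_1t,\qquad \operatorname{tr}(A^2)\le(1+\eta)a_2t. \tag{3.3}$$

The selection rule starts from the unit cube. It splits a cube into its $2^K$ dyadic subcubes whenever the units in every one of those subcubes form an admissible set. When no further split is possible, it uses a matrix satisfying (3.3) in each final cube. These conditions are semialgebraic, so the matrices can be chosen measurably. If the initial cube is neither split nor admissible, the rule interpolates on the $M$ nearest neighbors. Nothing in the rule is tuned to $N$ or to the distribution of the data.

**Assumption 3.1** (DESIGN)
*The $Z_i$ are independent draws from a density on $[0,1]^K$ satisfying $0<\underline f\le f\le\overline f<\infty$.*

**Theorem 3.3** (FEASIBILITY)
*Suppose Assumption 3.1 holds. There is a constant $C$, not depending on $N$, such that with probability approaching one every final cube is admissible and has side at most $C(\log N/N)^{1/K}$. On this event, for every $P+1$ times continuously differentiable function $\psi$ on $[0,1]^K$,*

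$$\max_i\Big|\sum_jD_{ij}\psi(Z_j)\Big|=O\big((\log N/N)^{(P+1)/K}\big). \tag{3.4}$$

**Proof:** See Appendix.

At the sample points the rule therefore has the two properties sought by Imbens and Porter: bounded weights and uniformly small bias. In addition, its loss exceeds that of the chosen template by an arbitrarily small amount.

## 4 The Efficiency Loss in Robinson's Partial Linear Model

We observe a random sample $(X_i,Z_i,Y_i)$, with $X_i\in\mathbb R^L$. An *$(m,P)$-rule* is a measurable choice of an $(m,P)$-residual matrix as a function of $Z_1,\ldots,Z_N$. The conditional variance of $\sqrt N\hat\beta$ given the covariates is

$$V_N=N\sigma^2(\mathbf X'A\mathbf X)^{-1}\mathbf X'A^2\mathbf X(\mathbf X'A\mathbf X)^{-1}$$

under the following assumption.

**Assumption 4.1** (MOMENTS AND SMOOTHNESS)

*(i) $\mathbb E[\varepsilon|X,Z]=0$ and $\mathbb E[\varepsilon^2|X,Z]=\sigma^2>0$. The moments $\mathbb E[\varepsilon^4|X,Z]$ and $\mathbb E[\|X\|^4|Z]$ are bounded.*

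*(ii) The functions $\mu(z)=\mathbb E[X|Z=z]$ and $\Sigma(z)=\mathbb V(X|Z=z)$ are continuous, and $\Phi=\mathbb E[\Sigma(Z)]$ is nonsingular.*

*(iii) The function $g$ is $P+1$ times continuously differentiable. Either $P+1>K/2$, or $P+1>K/4$ and $\mu$ is also $P+1$ times continuously differentiable.*

The first alternative in (iii) is the condition of Imbens and Porter. The second uses the familiar fact that the bias is a product of two approximation errors (e.g., Cattaneo, Jansson and Newey, 2018).

The lower bound places no restriction on the size of the weights, on the distance to the neighbors, or on how often a unit is used.

**Theorem 4.1** (LOWER BOUND FOR ALL RULES)
*Let $g=0$, and let $X$ and $\varepsilon$ be standard normal scalars, with $X$, $\varepsilon$ and $Z$ independent, so that $\sigma^2\Phi^{-1}=1$. For every $(m,P)$-rule and every $v<1+\ell^*(m)$,*

$$\liminf_{N\to\infty}\Pr(V_N>v)>0.$$

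*If $\sqrt N(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,V)$, then $V\ge1+\ell^*(m)$.*

**Proof:** See Appendix.

**Theorem 4.2** (ATTAINMENT)
*Let $m\ge M$, $m>s$ and $\delta>\ell^*(m-s)$. There are a template and a tolerance, depending only on $m$, $P$, $K$ and $\delta$, for which the rule of Section 3.3 satisfies*

$$V_N^{-1/2}\sqrt N(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_L),\qquad \Pr\big(V_N\le(1+\delta)\sigma^2\Phi^{-1}\big)\to1, \tag{4.1}$$

*whenever Assumptions 3.1 and 4.1 hold. The inequality is in the positive semidefinite order.*

**Proof:** See Appendix.

For $P+1>K/4$ and $m\ge M$, define the smallest efficiency loss $\mathcal L(m,P,K)$ as the infimum of those $\delta$ for which some $(m,P)$-rule satisfies (4.1) under every distribution obeying Assumptions 3.1 and 4.1.

**Corollary 4.1** (SHARP CONSTANT)
*Consider triples with $P+1>K/4$ and $m\ge M(P,K)$. If $m>s$, then*

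$$\ell^*(m)\le\mathcal L(m,P,K)\le\ell^*(m-s).$$

*In particular:*

*(i) $m^2\mathcal L(m,P,K)\to2$ as $m\to\infty$, for fixed $P$ and $K$;*

*(ii) $m^2\mathcal L(m,P,K)\to2$ as $K\to\infty$, uniformly in $P$ and $m$;*

*(iii) $2-o(1)\le m^2\mathcal L(m,P,K)\le18+o(1)$ as $m\to\infty$, uniformly in $P$ and $K\ge2$.*

**Proof:** See Appendix.

Part (ii) includes the minimal choice $P=\lfloor K/2\rfloor$ and $m=M(P,K)$ from Section 3.3 of Imbens and Porter. The corollary is also informative in the case they implement, $K=2$, $P=1$ and $m=3$. There $s=2$, and cyclic first differences give $\ell^*(1)=1/2$. Hence $1/8\le\mathcal L(3,1,2)\le1/2$.

## 5 Conclusion

Under our assumptions, selecting neighbors can reduce the efficiency loss to $2/m^2$ at leading order, and no further. In high dimensions this requires no more neighbors than polynomial interpolation already uses.

The rule of Section 3.3 establishes attainability. We give no efficient algorithm for it, and it may need very large samples. We also do not determine $\ell^*(m)$ exactly for $m\ge3$. For $m=M(P,K)$ with $K$ fixed and $P\to\infty$, we obtain the order of the loss when $K\ge2$, and only the lower bound when $K=1$.

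## Appendix

**Proof of Theorem 3.1:**
Let $D$ be a template of size $t$, and $A=D'D$. Let $\mathcal E$ be the set of ordered pairs $(i,j)$ such that $D_{li}D_{lj}<0$ for some row $l$. A row with $k_+$ positive and $k_-$ negative entries contributes $2k_+k_-$ such pairs. Hence $|\mathcal E|\le2t\lfloor(m+1)^2/4\rfloor$. If the weights are nonnegative, then $k_+=1$ and $|\mathcal E|\le2tm$.

The entries of $A$ outside $\mathcal E$ are nonnegative, and $\mathbf 1'A\mathbf 1=0$. Therefore

$$\operatorname{tr}A=-\sum_{i\ne j}A_{ij}\le-\sum_{(i,j)\in\mathcal E}A_{ij}\le\Big(|\mathcal E|\sum_{i\ne j}A_{ij}^2\Big)^{1/2}.$$

Also $\sum_iA_{ii}^2\ge(\operatorname{tr}A)^2/t$. Adding the diagonal and off-diagonal contributions to $\operatorname{tr}(A^2)$ gives $\ell(D)\ge t/|\mathcal E|$. □

**Proof of Theorem 3.2:**
Index $n$ coordinates by the abelian group $\mathbb Z_a\times\mathbb Z_a\times\mathbb Z_b\times\mathbb Z_b\times\mathbb Z_{2b-1}$. Let $R_1,R_2,C_1,C_2,\Pi$ be the orthogonal projections that average over the five respective factors. Put $R=R_1R_2$ and $C=C_1C_2$, so that $RC\Pi=\mathbf 1\mathbf 1'/n$. Let $S$ be the cyclic shift in the fifth factor, and define

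$$T=\frac{I+2S+\cdots+2S^{b-1}}{2b-1}.$$

Then $\|T\|\le1$ and $T+T'=2\Pi$. All these matrices are convolutions on the group, so they commute with one another and with their transposes. Since $(R-CT)'(R-CT)=R+CT'T-2RC\Pi$, we have

$$(R-CT)'(R-CT)+(I-R)+T'T(I-C)+(I-T'T)=2(I-RC\Pi). \tag{A.1}$$

For commuting orthogonal projections $E$ and $F$,

$$(I-E)^2+(I-F)^2+(E-F)^2=2(I-EF). \tag{A.2}$$

Define eight convolution matrices by

$$F_1=I-R_1,\qquad F_2=I-R_2,\qquad F_3=R_1-R_2,$$

$$F_4=T(I-C_1),\qquad F_5=T(I-C_2),\qquad F_6=T(C_1-C_2),$$

$$F_7=\sqrt2\,(I-T'T)^{1/2},\qquad F_8=\sqrt2\,(R-CT).$$

Here $F_7$ is a polynomial in $T'T$, and hence in $S$. Equations (A.1) and (A.2) give

$$\sum_{l=1}^8F_l'F_l=4(I-\mathbf 1\mathbf 1'/n).$$

The numbers of nonzero entries in a row or column of $F_1,\ldots,F_8$ are at most

$$a,\quad a,\quad 2a,\quad b^2,\quad b^2,\quad 2b^2,\quad 2b-1,\quad a^2+b^3.$$

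Their sum is less than $(a+2)^2+(b+2)^3$.

We combine these matrices by a doubling device familiar from orthogonal designs (Geramita and Seberry, 1979). Set $B_1=F_1$ and

$$B_l=\begin{pmatrix}B_{l-1}&I\otimes F_l\\-I\otimes F_l'&B_{l-1}'\end{pmatrix},\qquad l=2,\ldots,8.$$

Every $n\times n$ block of $B_{l-1}$ is a convolution. Thus $B_{l-1}$ and its transpose commute with $I\otimes F_l$ and its transpose. The off-diagonal blocks of $B_l'B_l$ and $B_lB_l'$ cancel, and induction gives

$$B_l'B_l=B_lB_l'=I\otimes\sum_{j\le l}F_j'F_j.$$

Also by induction, the number of nonzero entries in a row or column of $B_l$ is at most the sum of the counts for $F_1,\ldots,F_l$.

Every diagonal entry of $B_8$ equals $1-1/a$. Moreover $B_8\mathbf 1=0$, because $B_8'B_8\mathbf 1=0$. Hence $D=B_8/(1-1/a)$ is the required template, and $\ell(D)=1/(n-1)$.

For $m\ge128$, take $a=\lfloor(m/2)^{1/2}\rfloor-2$ and $b=\lfloor(m/2)^{1/3}\rfloor-2$. Then $D$ has at most $m$ neighbors and $n=(m^2/2)(1-O(m^{-1/3}))$. Theorem 3.1 supplies the matching lower bound. □

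The proof of Theorem 3.3 uses two lemmas. The first shows that a contrast among nearby points can be made to annihilate polynomials by adding $2r$ or more points with small coefficients. We call the added points *anchors*. Writing a vector as a difference of two sums of $r$ terms is the idea behind the bound of Blekherman and Teitler (2015) on maximal rank. Here we also need the anchors to be widely spread and the solution to be stable, so that sample points can serve as anchors.

Let $P\ge1$ and $Q=(0,1)^K$. Fix $d\in\mathbb R^k$ with $\sum_jd_j=0$, and an integer $q\ge2r$ with $k+q>M$. For $\tau>0$, let $\mathcal G(d,\tau)$ be the set of configurations $(x_1,\ldots,x_k,y_1,\ldots,y_q)$ of points in $\mathbb R^K$ with two properties. First, their vectors $h_P$ span $\mathbb R^M$. Second, for some $w\in\mathbb R^{k+q}$,

$$\sum_{j=1}^kw_jh_P(x_j)+\sum_{l=1}^qw_{k+l}h_P(y_l)=0,\qquad \|w-(d,0)\|_1<\tau. \tag{A.3}$$

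This set is open, because the projection onto the null space of a matrix of full row rank is continuous in the matrix.

**Lemma A.1** (ANCHORS)
*There is a constant $C_0$, depending only on $P$ and $K$, with the following property. Given $d$, $q$ and $\tau$, there is a $\rho>0$ such that, for every cube $S\subset[0,1]^K$ of side at most $\rho$ and almost every $x\in S^k$, there is a random $y\in Q^q$ with $(x,y)\in\mathcal G(d,\tau)$ almost surely. Each component $y_l$ has a density bounded by $C_0$.*

**Proof of Lemma A.1:**
For $\theta=(z,c)=(z_1,\ldots,z_r,c_1,\ldots,c_r)$, put $\Psi(\theta)=\sum_lc_lh_P(z_l)$. By the definition of $r$, the derivative of $\Psi$ is onto at some $\theta_0$ with all $z_l\in Q$ and all $c_l=1$. Choose a linear map $\Gamma$ into $\mathbb R^{r(K+1)-M}$ such that $(\Psi,\Gamma)$ is a local diffeomorphism at $\theta_0$. Define

$$\Theta(\theta,v)=(\Psi,\Gamma)^{-1}\big((\Psi,\Gamma)(\theta)+v\big).$$

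Since $\Theta(\theta,0)=\theta$, there are an open box $\mathcal B$ around $\theta_0$ and a $v_0>0$ such that the following holds for $\theta\in\mathcal B$ and $\|v\|<v_0$. Both $\theta$ and $(\tilde z,\tilde c)=\Theta(\theta,v)$ have their points in $Q$ and their coefficients in $(0,2)$, and $\|\partial\tilde z/\partial z-I\|\le1/2$. In particular, for fixed $c$ and $v$ the map $z\mapsto\tilde z$ is injective, with Jacobian at least $2^{-rK}$. These choices depend only on $P$ and $K$.

Put $\kappa=\tau/(8r)$. Take as free parameters

$$x\in S^k,\quad \tilde d\in\mathbb R^k,\quad \theta\in\mathcal B,\quad p\in Q^{q-2r},\quad e\in\mathbb R^{q-2r},\quad v_2\in\mathbb R^{r(K+1)-M},$$

where $\tilde d-d$, $e$ and $v_2$ range over small open balls around zero. Set

$$v_1=-\kappa^{-1}\Big(\sum_j\tilde d_jh_P(x_j)+\sum_le_lh_P(p_l)\Big).$$

Because the $d_j$ sum to zero, $\sum_jd_jh_P(x_j)=O(\rho)$ uniformly in $S$. We can therefore choose $\rho$ and the balls so that $\|(v_1,v_2)\|<v_0$ and $\|\tilde d-d\|_1+\|e\|_1<\tau/2$. Let $\tilde\theta=(\tilde z,\tilde c)=\Theta(\theta,(v_1,v_2))$. Then (A.3) holds with

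$$y=(\tilde z,z,p),\qquad w=(\tilde d,\kappa\tilde c,-\kappa c,e).$$

Next we check the spanning condition. Let $\mathcal N$ be the semialgebraic set of $(x,y,w)$ that satisfy the equation in (A.3) but whose vectors $h_P$ do not span. We use the standard properties of semialgebraic dimension (Bochnak, Coste and Roy, 1998).

Consider the part of $\mathcal N$ on which a specified set of $j<M$ of these vectors is a basis for their span. A nonzero polynomial of degree at most $P$ vanishes at these $j$ points, and hence at all the others. Given the $j$ points, each of the other $k+q-j$ points therefore lies in a set of dimension at most $K-1$. Given all the points, $w$ lies in a space of dimension $k+q-j$. This part of $\mathcal N$ has dimension at most

$$jK+(k+q-j)(K-1)+(k+q-j)=(k+q)K.$$

There are finitely many such parts, so $\dim\mathcal N\le(k+q)K$.

The number of free parameters is $(k+q)(K+1)-M$, which exceeds $(k+q)K$. The parameters are a linear function of the resulting $(x,y,w)$: we have $v_2=\Gamma(\tilde\theta-\theta)$, and the others can be read off directly. The parameter values for which spanning fails thus lie in a linear image of $\mathcal N$, and have Lebesgue measure zero.

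Draw all parameters other than $x$ independently and uniformly from their ranges. By Fubini's theorem, for almost every $x$ we have $(x,y)\in\mathcal G(d,\tau)$ almost surely. The points $z_l$ and $p_l$ are uniform on sets that depend only on $P$ and $K$. Finally, $v_1$ does not depend on $z$. Conditional on the other parameters, $\tilde z$ therefore has a density on $Q^r$ bounded by $2^{rK}$ times the maximum density of $z$. Since $Q$ has unit volume, the same bound holds for each $\tilde z_l$. □

In what follows, the *$J$-cubes* are the $J^K$ cubes of side $1/J$ that partition the unit cube.

**Lemma A.2** (EVENLY SPREAD SETS ARE ADMISSIBLE)
*Fix $D_0$, $m$ and $\eta$ as in Section 3.3, and let $\gamma\ge1$. There are integers $J$ and $t_0$ such that a set of $t\ge t_0$ units in $[0,1]^K$ is admissible whenever every $J$-cube contains between $t/(\gamma J^K)$ and $\gamma t/J^K$ of them.*

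**Proof of Lemma A.2:**
Let $\tau\in(0,1/2)$ be small. The constants $C_1,C_2,C_3$ and $J_0$ below do not depend on $\tau$, and $J$ and $t_0$ are chosen after $\tau$. If $P=0$, replace Steps 1 and 2 by an arbitrary division into groups of $n$, leaving fewer than $n$ units over, and set $\Delta_1=0$.

*Step 1: Forming groups.* For each row of $D_0$, let $d$ be the vector of its $k\le u+1$ nonzero entries, and put $q=m+1-k$. Then $2r\le q\le m$ and $k+q>M$. Choose $J_1$ so that Lemma A.1 applies to all $n$ rows on all $J_1$-cubes. Let $\mathcal U$ be the open set of $n$-tuples of points that lie in the interior of a common $J_1$-cube.

Call $x\in\mathcal U$ *$\lambda$-good* if each row of $D_0$ has a random anchor vector $y\in Q^q$ with two properties. The marginal densities of $y$ are at most $2C_0$. The configuration formed by $y$ and the points of $x$ used in that row stays in $\mathcal G(d,\tau)$ when each point is moved by less than $\lambda$ in the maximum norm.

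Almost every $x\in\mathcal U$ is $\lambda$-good for some $\lambda>0$. To see this, condition the random vector of Lemma A.1 on a compact subset of the open set $\{y\in Q^q:(x,y)\in\mathcal G(d,\tau)\}$ that has probability at least $1/2$.

Every tuple in $\mathcal U$ within $\lambda/2$ of a $\lambda$-good tuple is $\lambda/2$-good. Thus the tuples that are good for some $\lambda$ form an open set of full measure in $\mathcal U$. For any $\alpha>0$, this set contains a compact set $\mathcal C$ with $\operatorname{vol}(\mathcal U\setminus\mathcal C)\le\alpha$. By compactness one value of $\lambda$ works throughout $\mathcal C$. Take $J$ to be a multiple of $J_1$ with $1/J<\lambda$.

Call an ordered $n$-tuple of distinct units *usable* if the product of their $J$-cubes meets $\mathcal C$. Among tuples lying in a common $J_1$-cube, at most $\alpha(\gamma t)^n$ are not usable. Remove disjoint usable tuples until none remains, and call these the groups. If $v\ge n$ units remain in a $J_1$-cube, then $(v-n)^n\le\alpha(\gamma t)^n$. The number of leftover units is therefore at most

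$$J_1^K(n+\alpha^{1/n}\gamma t)\le\tau t,$$

provided $\alpha$ is small and $t_0$ is large.

*Step 2: Assigning anchors.* Treat the rows of all groups one at a time. Call a unit *full* once it has served as an anchor $C_1=\lceil4C_0\gamma m^2\rceil$ times. At any stage at most $mt/C_1$ units are full.

For the current row, choose $x\in\mathcal C$ in the product of the group's $J$-cubes and draw the corresponding $y$. Replace each $y_l$, independently, by a uniformly chosen unit from its $J$-cube. A given unit becomes the $l$th anchor with probability at most $2C_0\gamma/t$. Hence some anchor is full with probability at most $2C_0\gamma m^2/C_1\le1/2$. The probability that two anchors coincide, or that an anchor belongs to the current group, is at most $(m^2+mn)\gamma J^K/t$. This is below $1/2$ for large $t_0$. We can therefore fix a choice for which none of these events occurs.

The resulting configuration lies in $\mathcal G(d,\tau)$. Take $w$ from (A.3) and divide it by the coefficient of the unit to which the row belongs. That coefficient is within $\tau$ of one. The new row satisfies (3.1), has at most $m$ neighbors, and differs from the template row by at most $C_2\tau$ in the $\ell_1$ norm, where $C_2$ depends only on $D_0$.

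Collect these differences in a $t\times t$ matrix $\Delta_1$. Each column has at most $n+C_1$ nonzero entries. The row and column sums then give

$$\|\Delta_1\|\le C_2\tau\sqrt{n+C_1}.$$

*Step 3: The leftover units.* Choose Fekete points $\varphi_1,\ldots,\varphi_M$, that is, points of $[0,1]^K$ that maximize $|\det(h_P(\varphi_1),\ldots,h_P(\varphi_M))|$. By Cramer's rule their interpolation weights are at most one in absolute value throughout the cube. By continuity there are an integer $J_0$ and $M$ distinct $J_0$-cubes such that interpolation on any choice of one point from each has weights bounded by two.

Take $J$ to be a multiple of $J_0$ as well, and require $2\tau\le1/(\gamma J_0^K)$. Each of the $M$ cubes then contains at least $\tau t$ units that are not leftovers. Predict each leftover unit by interpolation on one such unit from each cube, using no unit twice in this step. Let $\Delta_2$ contain these residual rows, with zeros elsewhere. Its rows have disjoint supports, so

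$$\|\Delta_2\|^2\le1+4M,\qquad \|\Delta_2\|_F^2\le(1+4M)\tau t.$$

*Step 4: Verification.* Let $D_*$ equal $D_0$ on each group and zero elsewhere. Then $D=D_*+\Delta_1+\Delta_2$ is an $(m,P)$-residual matrix. For small $\tau$ we have $\|D\|\le\Lambda$ and $\|D-D_*\|_F=O(\sqrt{\tau t})$, with a constant independent of $\tau$. Since both matrices have bounded operator norm,

$$\big|\operatorname{tr}((D'D)^j)-\operatorname{tr}((D_*'D_*)^j)\big|\le C_3\sqrt\tau\,t,\qquad j=1,2.$$

The second trace lies between $(1-\tau)a_jt$ and $a_jt$. Hence (3.3) holds for sufficiently small $\tau$. □

**Proof of Theorem 3.3:**
Take $J$ and $t_0$ from Lemma A.2 with $\gamma=3\overline f/\underline f$. Let $\rho_N=(C_4\log N/N)^{1/K}$. Divide each dyadic cube of side at least $\rho_N$ into $J^K$ equal subcubes. There are $O(N)$ such subcubes, and each has expected count at least $\underline fC_4J^{-K}\log N$. For $C_4$ large, Chernoff's inequality and a union bound show that, with probability approaching one, all their counts lie between $1/2$ and $3/2$ times their expectations.

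On this event the counts in any two subcubes of the same dyadic cube have ratio at most $\gamma$. Condition (3.1) is invariant under translation and rescaling of the covariates. For large $N$, Lemma A.2 therefore shows that every dyadic cube of side at least $\rho_N$ is admissible. Every cube of side at least $2\rho_N$ is then split, which proves the first claim.

Each row of $D$ has $\ell_1$ norm at most $\Lambda\sqrt{m+1}$ and is supported in one final cube. By (3.1), row $i$ annihilates the Taylor polynomial of $\psi$ of degree $P$ at $Z_i$. Taylor's remainder bound gives (3.4). □

**Proof of Theorem 4.1:**
We may assume $v>0$. Condition on $\mathbf Z$ and rescale $A$ so that $\operatorname{tr}A=N$. Then $V_N=H/G^2$, where $G=\mathbf X'A\mathbf X/N$ and $H=\mathbf X'A^2\mathbf X/N$. Write $\vartheta=1+\ell(D)\ge1+\ell^*(m)$. By normality, the conditional moments satisfy

$$\mathbb EG=1,\qquad \mathbb V(G)=2\vartheta/N,\qquad \mathbb EH=\vartheta,\qquad \mathbb EH^2\le3\vartheta^2.$$

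Choose $c<1$ such that $\kappa=c(1+\ell^*(m))/v>1$. The Paley–Zygmund inequality gives $\Pr(H>c\vartheta)\ge(1-c)^2/3$. Since $c\vartheta/v\ge\kappa$, Chebyshev's inequality gives

$$\Pr\big(G^2>c\vartheta/v\big)\le\frac{2\vartheta/N}{(1-\kappa^{-1/2})^2\,c\vartheta/v}=O(1/N),$$

uniformly in $D$. Hence $\Pr(V_N>v)\ge(1-c)^2/3-O(1/N)$.

Given $\mathbf X$ and $\mathbf Z$, the distribution of $\sqrt N(\hat\beta-\beta)$ is exactly $\mathcal N(0,V_N)$. Convergence to $\mathcal N(0,V)$ thus implies $\mathbb E\exp(-\xi^2V_N/2)\to\exp(-\xi^2V/2)$ for every real $\xi$. By the continuity theorem for Laplace transforms, $V_N\to V$ in probability. The first claim then gives $V\ge1+\ell^*(m)$. □

**Proof of Theorem 4.2:**
Choose a template $D_0$ with $m-s$ neighbors and a tolerance $\eta$ such that

$$\frac{(1+\eta)a_2}{(1-\eta)^2a_1^2}=\frac{1+\eta}{(1-\eta)^2}\big(1+\ell(D_0)\big)<1+\delta. \tag{A.4}$$

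Work on the event in Theorem 3.3, so that $\|D\|\le\Lambda$. Write $\mathbf X=\boldsymbol\mu+\mathbf U$, where $\boldsymbol\mu$ has rows $\mu(Z_i)'$, and let $\mathbf g$ have entries $g(Z_i)$.

We first bound the variance. The rows of $D$ sum to zero, have bounded $\ell_1$ norms, and are supported in shrinking cubes. Uniform continuity of $\mu$ gives $\|D\boldsymbol\mu\|_F=o(\sqrt N)$. Hence $\mathbf X'A^j\mathbf X=\mathbf U'A^j\mathbf U+o_p(N)$ for $j=1,2$.

Given $\mathbf Z$, each entry of $\mathbf U'A^j\mathbf U$ has variance $O(\|A^j\|_F^2)=O(N)$. By uniform continuity of $\Sigma$, the conditional mean of this matrix is

$$\sum_i(A^j)_{ii}\Sigma(Z_i)=\sum_S\operatorname{tr}(A_S^j)\,\bar\Sigma_S+o(N).$$

Here $S$ runs over the final cubes, $A_S$ is the corresponding block of $A$, and $\bar\Sigma_S$ is the average of $\Sigma(Z_i)$ in $S$. Condition (3.3) and the law of large numbers yield

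$$G\equiv\frac{\mathbf X'A\mathbf X}{N}\ge(1-\eta)a_1\Phi+o_p(1),\qquad H\equiv\frac{\mathbf X'A^2\mathbf X}{N}\le(1+\eta)a_2\Phi+o_p(1).$$

In coordinates where $\Phi=I_L$, we have $\|V_N\|\le\sigma^2\|G^{-1}\|^2\|H\|$. Together with (A.4), this proves the second part of (4.1).

For any vector $c$, the Cauchy–Schwarz inequality gives $(c'Gc)^2\le(c'Hc)(c'\mathbf X'\mathbf Xc/N)$. Thus the eigenvalues of $G$, $H$ and $V_N$ are bounded above and away from zero with probability approaching one.

Now write

$$\sqrt N(\hat\beta-\beta)=G^{-1}N^{-1/2}\big(\mathbf X'A\boldsymbol\varepsilon+\mathbf U'A\mathbf g+(D\boldsymbol\mu)'D\mathbf g\big).$$

Let $b_N=(\log N/N)^{(P+1)/K}$. By (3.4), $\|D\mathbf g\|=O(\sqrt Nb_N)$. Given $\mathbf Z$, the second term in parentheses has mean zero and variance $O(Nb_N^2)=o(N)$. The third term is $O(Nb_N)$ under the first alternative of Assumption 4.1(iii), and $O(Nb_N^2)$ under the second. In either case it is $o(\sqrt N)$.

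Given $\mathbf X$ and $\mathbf Z$, the vector $V_N^{-1/2}G^{-1}N^{-1/2}\mathbf X'A\boldsymbol\varepsilon$ is a sum of independent terms, with mean zero and variance $I_L$. Lyapunov's condition holds if $\sum_i\|(A\mathbf X)_i\|^4=o_p(N^2)$. The rows of $A$ have bounded Euclidean norm, so $\mathbb E[\|(A\mathbf U)_i\|^4|\mathbf Z]$ is bounded. Also $\sum_i\|(A\boldsymbol\mu)_i\|^4\le\|A\boldsymbol\mu\|_F^4=o(N^2)$. This proves the first part of (4.1). □

**Proof of Corollary 4.1:**
The model in Theorem 4.1, with uniform $Z$, satisfies Assumptions 3.1 and 4.1. Theorems 4.1 and 4.2 therefore give the two inequalities. In case (i), $s$ is fixed. In case (ii), $P\ge1$ for large $K$, so $m\ge K+1$ and (3.2) gives $s/m\le8/(K+1)$. In case (iii), (3.2) gives $m-s\ge m/3-4$. Each claim now follows from Theorem 3.2. □

## References

Alexander, J., and A. Hirschowitz (1995), "Polynomial Interpolation in Several Variables," *Journal of Algebraic Geometry* 4, 201–222.

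Blekherman, G., and Z. Teitler (2015), "On Maximum, Typical and Generic Ranks," *Mathematische Annalen* 362, 1021–1031.

Bochnak, J., M. Coste, and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer.

Brambilla, M. C., and G. Ottaviani (2008), "On the Alexander–Hirschowitz Theorem," *Journal of Pure and Applied Algebra* 212, 1229–1251.

Cattaneo, M., M. Jansson, and W. Newey (2018), "Alternative Asymptotics and the Partially Linear Model with Many Regressors," *Econometric Theory* 34, 277–301.

Chamberlain, G. (1992), "Efficiency Bounds for Semiparametric Regression," *Econometrica* 60, 567–596.

Geramita, A., and J. Seberry (1979), *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*, Marcel Dekker.

Hall, P., J. Kay, and D. Titterington (1990), "Asymptotically Optimal Difference-Based Estimation of Variance in Nonparametric Regression," *Biometrika* 77, 521–528.

Holzmann, H., and A. Meister (2026), "Multivariate Root-n-Consistent Smoothing Parameter-Free Matching Estimators and Estimators of Inverse Density Weighted Expectations," *Annals of Statistics* 54 (1), arXiv:2407.08494.

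Imbens, G., and J. Porter (2005), "Bias-adjusted Nearest Neighbor Estimation for the Partial Linear Model," working paper.

Munk, A., N. Bissantz, T. Wagner, and G. Freitag (2005), "On Difference-Based Variance Estimation in Nonparametric Regression When the Covariate Is High Dimensional," *Journal of the Royal Statistical Society, Series B* 67, 19–41.

Robinson, P. (1988), "Root-N-Consistent Semiparametric Regression," *Econometrica* 56, 931–954.

Tong, T., Y. Ma, and Y. Wang (2013), "Optimal Variance Estimation without Estimating the Mean Function," *Bernoulli* 19, 1839–1854.

Yatchew, A. (1997), "An Elementary Estimator of the Partial Linear Model," *Economics Letters* 57, 135–143.
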